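# The Computational Threshold of the Principal Angle in Robust Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mitra, Veeraraghavan and Chellappa proved that $l_1$-norm regression stably corrects $k$ outliers when $\theta_{2k}$, the smallest principal angle between the regressor subspace and the $2k$-dimensional outlier subspaces, exceeds $\cos^{-1}(2/3)\approx48.2^\circ$. The best possible angle for that estimator is known to be about $24.5^\circ$. We give a deterministic polynomial-time estimator that is stable whenever $\theta_{2k}\ge\sin^{-1}(1/3)\approx19.5^\circ$. More generally, for every $t\ge2$ we define a constant $\gamma_*(t)$ by a variational formula and prove that the estimator succeeds on every design for which $\sin^2\theta_{\lceil tk\rceil}$ exceeds $\gamma_*(t)$ by a fixed margin. Assuming that noisy non-Gaussian component analysis is hard with linearly many samples, no polynomial-time estimator has such a guarantee below $\gamma_*(t)$. We show that $1/(8t+2)\le\gamma_*(t)<1/(7t-5)$, whereas the corresponding threshold of $l_1$ regression exceeds $1/(4t-2)$. For $t=2$ the critical angle lies between $18.4^\circ$ and $19.5^\circ$.**

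***Index Terms*—Computational threshold, principal angle, robust regression, sparse outliers.**

## I. Introduction

Robust regression asks for the parameter $w$ in the model $y=Xw+s+n$, where $s$ holds a few arbitrarily large errors and $n$ is small. The regressor matrix $X$ comes from the data, so it is important to know which matrices allow $w$ to be estimated efficiently.

Mitra, Veeraraghavan and Chellappa [15] studied this question through $\theta_k$, the smallest angle between a vector of $\operatorname{span}(X)$ and a $k$-sparse vector. Exhaustive search corrects $k$ outliers as soon as $\theta_{2k}>0$. Their main theorem says that a convex program, basis pursuit robust regression (BPRR), does so with bounded error if $\cos\theta_{2k}<2/3$. Known results raise $2/3$ to about $0.910$ and show that BPRR can go no further [4], [7].

We ask what angle is needed if any polynomial-time estimator is allowed. We construct an estimator that works well below the angle required by BPRR, and we show, under an average-case hardness hypothesis, that its threshold is optimal. Fig. 1 compares the results at order $2k$.

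| Estimator | Condition | Angle | Conclusion |
|---|---|---|---|
| BPRR [15] | $\cos\theta_{2k}<2/3$ | $48.2^\circ$ | bounded error |
| BPRR [4], [7] | $\sin\theta_{2k}>\sqrt2-1$ | $24.5^\circ$ | bounded error; sharp for BPRR |
| Theorem II.1 | $\sin^2\theta_{2k}\ge1/9$ | $19.5^\circ$ | bounded error in polynomial time |
| Any polynomial-time estimator | $\sin^2\theta_{2k}\ge1/10$ | $18.4^\circ$ | not sufficient, under Hypothesis II.1 |

*Fig. 1. Angle conditions for correcting $k$ outliers.*

### A. Contributions

- Theorem II.1 gives an error bound of the form in [15], together with an $l_2/l_2$ bound, whenever $\sin^2\theta_{\lceil tk\rceil}$ exceeds $\gamma_*(t)$ by a fixed margin. It is unconditional and holds for every $k$. The estimator does not need the noise level.
- Proposition II.1 bounds $\gamma_*(t)$ explicitly. For large $t$, the same small angle certifies about $7/4$ times as many correctable outliers as it does for BPRR.
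- Theorem II.2 shows, conditionally, that $\gamma_*(t)$ cannot be lowered.

### B. Prior Work

The closest results concern $l_1$ minimization. Davies and Gribonval [7] found its exact threshold for matrices of unit spectral norm, in terms of the singular values of $2k$-column submatrices. For the projection that annihilates $X$, their condition reads $\sin\theta_{2k}>\sqrt2-1$. The sharp restricted isometry theorems of Cai and Zhang [4] cover higher orders and noise. Greedy and thresholding estimators are analyzed in [2], [16], the latter through the same angle. Subspaces for which $\theta_k$ is bounded away from zero are also called well-spread. They are used for regression with oblivious outliers in [11], and the complexity of certifying the property is studied in [5]. We know of no published polynomial-time guarantee, in terms of this angle alone, beyond the $l_1$ threshold.

Several of our tools come from elsewhere. Searching a few eigenvectors when the effective rank is low is the idea of subspace enumeration [1]. Making a model agree with an unknown object on tests computed from the model is the idea of regularity and multicalibration [13], [18]. Matching a Gaussian rounding with a hardness result follows the pattern of [17]. We also use the Frank–Wolfe method on trace-one matrices [12], and an iteration count similar to those for thresholding pursuits [3].

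Our lower bound starts from non-Gaussian component analysis (NGCA), whose hardness is supported by statistical query, low-degree and sum-of-squares lower bounds [8], [9], [14]. Hidden non-Gaussian directions were used for other robust regression lower bounds in [10].

### C. Outline of the Paper

Section II defines the threshold and states the results. Section III constructs the estimator and proves the main theorem. Section IV proves the explicit bounds and the hardness result, and Section V discusses limitations.

## II. Robust Regression Under a Principal Angle Condition

Let $X\in\mathbb R^{N\times D}$, $N>D$, have full column rank and smallest singular value $\tau$. We observe
$$y=Xw+s+n,\qquad \|n\|\le\epsilon. \tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm. Let $V=\operatorname{span}(X)$ and let $P$ be the orthogonal projection onto $V$. Write $v_{[k]}$ for a best $k$-sparse approximation of $v$, and $d_k(v)=\|v-v_{[k]}\|$. The angle of [15] satisfies
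$$\sin\theta_k=\min_{v\in V\setminus\{0\}} d_k(v)/\|v\|.$$

For an index set $T$, the vector $v_T$ equals $v$ on $T$ and zero elsewhere. The letter $G$ denotes a standard Gaussian vector or scalar, independent of everything else, and $\sigma G$ is the coordinatewise product. Running times count arithmetic operations, comparisons and square roots on real numbers.

### A. The Limit of $l_1$-Norm Regularization

BPRR minimizes $\|s\|_1$ subject to (1). The following fact restates known results [4], [7].

**Fact II.1:** Let $t\ge2$ and $\epsilon=0$. If $\sin^2\theta_{\lceil tk\rceil}>(\sqrt t-\sqrt{t-1})^2$, then BPRR recovers $w$ for every $k$-sparse $s$. No smaller constant works for all $k$.

*Proof:* Put $\gamma=\sin^2\theta_{\lceil tk\rceil}$. A multiple of $I-P$ has restricted isometry constant of order $\lceil tk\rceil$ at most $(1-\gamma)/(1+\gamma)$, which is less than $\sqrt{(t-1)/t}$. By [4, Theorem 1.1], this bound implies that $l_1$ minimization recovers every $k$-sparse $s$ from $(I-P)s$.

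For the converse, let $a=\sqrt{t/(t-1)}-1$, and let $X$ be one column with $k$ entries $1$ and $\lceil k/a\rceil-1$ entries $a$. Take $w=0$ and let $s$ be the indicator of the first $k$ entries. Then BPRR returns $1$, while $\sin^2\theta_{\lceil tk\rceil}\to(a-(t-1)a^2)/(1+a)=(\sqrt t-\sqrt{t-1})^2$ as $k\to\infty$. ∎

### B. Robust Regression Beyond the $l_1$ Limit

For a square-integrable random vector $v$ and real $m\ge0$, define
$$\Gamma_\lambda(v)=\sum_i\mathbb E\min(v_i^2,\lambda),\qquad \mathcal T_m(v)=\sup_{\lambda\ge0}\{\Gamma_\lambda(v)-m\lambda\}. \tag{2}$$
If $v$ is deterministic and $m$ is an integer, then $\mathcal T_m(v)=d_m(v)^2$. In general, $\mathcal T_m(v)$ is the energy left after the largest coordinates are deleted, $m$ of them on average. It depends only on the laws of the individual coordinates.

**Definition II.1:** A *profile* is a nonconstant random vector $S$, of any finite dimension, taking finitely many values. Let $\sigma$ be its vector of coordinate standard deviations, and let $K=\mathbb E\|S\|_0$. Set
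$$\gamma_*(t)=\sup_S\ \min_{\alpha^2+\beta^2=1}\frac{\mathcal T_{tK}\big(\alpha(S-\mathbb ES)+\beta\sigma G\big)}{\|\sigma\|^2}. \tag{3}$$

A profile describes an estimator's uncertainty about the outliers, and $S-\mathbb ES$ is the error of its best guess. The Gaussian term is the source of the improvement. We will show that if the error cannot be reduced efficiently, then $V$ also contains Gaussian vectors with matching coordinate variances. The angle condition applies to every combination of these vectors with the error.

**Theorem II.1:** Let $t\ge2$, $\mu>0$ and $\gamma_*(t)+\mu\le\gamma\le1$. There is a deterministic algorithm that takes $X$, $y$ and $k\ge1$, performs $O_\mu(k^2N^3\log^2N)$ operations, and returns $\hat w$ with the following property. If $\sin^2\theta_{\lceil tk\rceil}\ge\gamma$, then for all $w,s,n$ satisfying (1),
$$\|\hat w-w\|\le\tau^{-1}\frac{C}{\mu\sqrt\gamma}\left(\min\Big\{\|s-s_{[k]}\|,\ \frac{\|s-s_{[k]}\|_1}{\sqrt{\mu k}}\Big\}+\epsilon\right), \tag{4}$$
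where $C$ is an absolute constant. In particular, $\hat w=w$ if $s$ is $k$-sparse and $n=0$.

**Proposition II.1:** For all $t\ge2$,
$$\frac1{8t+2}\le\gamma_*(t)<\frac1{7t-5}.$$
Moreover, $1/10<\gamma_*(2)<1/9$.

Thus, for fixed $t$, the condition $\sin^2\theta_{\lceil tk\rceil}\ge1/(7t-5)$ is sufficient. In the notation $\delta_{2k}=\cos\theta_{2k}$ of [15], the assumption $\delta_{2k}<2/3$ is replaced by
$$\delta_{2k}\le2\sqrt2/3\approx0.943.$$

### C. Optimality of the Threshold

Fix finitely supported laws $\mathcal L_1,\dots,\mathcal L_\ell$ on $\mathbb R$ with mean $0$ and variance $1$, a noise level $\nu\in(0,1)$, and an integer $L\ge1$. A matrix $Z$ has $D$ columns and $\ell$ known blocks of $LD$ rows each.

- Under the *null* law, the entries of $Z$ are independent standard Gaussians.
- Under the *planted* law, a unit vector $u\in\mathbb R^D$ is drawn uniformly. Given $u$, the rows are independent and are standard Gaussian on $u^\perp$. In block $j$, the component of a row along $u$ is an independent copy of $\sqrt{1-\nu^2}\,b+\nu G$ with $b\sim\mathcal L_j$.

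**Hypothesis II.1:** For every fixed choice of these parameters, no randomized polynomial-time test distinguishes the two laws with error probabilities tending to zero as $D\to\infty$.

This hypothesis is unproved. For $\ell=1$ it asserts the hardness of NGCA with two matched moments and linearly many samples [8], [9], [14]. For general $\ell$, the block index acts as the label of a single-index model with generative exponent at least three [6]. The constant noise excludes the known lattice algorithms [19].

**Theorem II.2:** Assume Hypothesis II.1. Let $t\ge2$, $0<\gamma<\gamma_*(t)$ and $C'<\infty$. No randomized polynomial-time algorithm, given $(X,y,k,\epsilon)$, achieves $\|\hat w-w\|\le C'\tau^{-1}\epsilon$ with probability at least $2/3$ on every instance of (1) with $\|s\|_0\le k$ and $\sin^2\theta_{\lceil tk\rceil}\ge\gamma$.

For $\gamma<1/(8t+2)$, and for $t=2$ with $\gamma\le1/10$, the proof uses only the case $\ell=1$ of the hypothesis.

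## III. Proof of the Main Theorem II.1

We use the angle condition through its consequence
$$\mathcal T_{tk}(v)\ge\gamma\|v\|^2\qquad(v\in V). \tag{5}$$
Put $\zeta=c_0\mu$ and $\eta=\zeta^{10}$, where $c_0>0$ is a sufficiently small absolute constant. In this section, $O(\cdot)$ without a subscript hides only absolute constants. Let $\mathcal K$ be the set of positive semidefinite $N\times N$ matrices with trace one and range in $V$.

The main step is to compute a list of boundedly many directions, one of which is correlated with the current estimation error. We begin with three facts about $\mathcal T$. Write $\|v\|_{L^2}^2=\mathbb E\|v\|^2$.

**Lemma III.1:**

(a) $|\Gamma_\lambda(v)^{1/2}-\Gamma_\lambda(v')^{1/2}|\le\|v-v'\|_{L^2}$, and
$$|\mathcal T_m(v)-\mathcal T_m(v')|\le\|v-v'\|_{L^2}\,(\|v\|_{L^2}+\|v'\|_{L^2}).$$

(b) If $0<m\le m'$, then $0\le\mathcal T_m(v)-\mathcal T_{m'}(v)\le(m'/m-1)\|v\|_{L^2}^2$.

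(c) If $\mathbb E\|v-v'\|_0\le a$, then $\mathcal T_{m+a}(v)\le\mathcal T_m(v')$.

*Proof:* Part (a) holds because $b\mapsto\min(|b|,\sqrt\lambda)$ is $1$-Lipschitz and vanishes at zero. For (b), the supremum defining $\mathcal T_m(v)$ may be restricted to $\lambda\le\|v\|_{L^2}^2/m$. For (c), use $\Gamma_\lambda(v)\le\Gamma_\lambda(v')+a\lambda$. ∎

**Lemma III.2:** Let $S\in\mathbb R^N$ take finitely many values, let $\sigma_i'\ge\sqrt{\operatorname{Var}S_i}$ for all $i$, and let $m>t\,\mathbb E\|S\|_0$. Then for some $(\alpha,\beta)$ on the unit circle,
$$\mathcal T_m\big(\alpha(S-\mathbb ES)+\beta\sigma'G\big)\le\gamma_*(t)\|\sigma'\|^2.$$

*Proof:* We may assume $\sigma'\ne0$. Add to each $S_i$ an independent variable that takes the values $\pm\sqrt{(\sigma_i'^2-\operatorname{Var}S_i)/p}$ with probability $p/2$ each and is otherwise zero. The result $S'$ is a profile with the same mean as $S$ and with standard deviations $\sigma'$. Also $\mathbb E\|S'-S\|_0\le Np$. Choose $p>0$ so small that $m\ge t\,\mathbb E\|S'\|_0+Np$, and apply (3) and Lemma III.1(c). ∎

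**Lemma III.3:** Let $h\in V$ be a unit vector, and let $g\sim\mathcal N(0,\Sigma)$, where $\Sigma\in\mathcal K$ and $\|\Sigma\|_{\rm op}\le\zeta^4$. If $\alpha^2+\beta^2=1$, then
$$\mathcal T_{tk}(\alpha h+\beta g)\ge\gamma-O(\zeta).$$

*Proof:* Put $v=\alpha h+\beta g$ and $m=tk$. Then $\mathbb E\|v\|^2=1$. For a nonnegative $1$-Lipschitz function $f$, the Gaussian Poincaré inequality gives $\operatorname{Var}f(v)\le\zeta^4$. By Chebyshev's inequality,
$$|f(v)-(\mathbb Ef(v)^2)^{1/2}|\le2\zeta$$
except with probability $\zeta^2$. Apply this to the Euclidean norm and to the functions $z\mapsto\Gamma_\lambda(z)^{1/2}$ with $\lambda=j\zeta/m$, $1\le j\le\lceil2/\zeta\rceil$. By a union bound, some realization $v^\circ\in V$ satisfies all these inequalities.

We have $\|v^\circ\|^2=1+O(\zeta)\le2$, so the supremum defining $\mathcal T_m(v^\circ)$ is attained in $[0,2/m]$. Rounding its maximizer up to the grid loses at most $\zeta$. Hence (5) gives
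$$\gamma-O(\zeta)\le\mathcal T_m(v^\circ)\le\mathcal T_m(v)+O(\zeta).\qquad∎$$

**Definition III.1:** Given $x\in\mathbb R^N$ and $\Sigma\in\mathcal K$, put $\sigma_i=\sqrt{\Sigma_{ii}}$ and
$$I_-=\{i:k(x_i^2+\sigma_i^2)<\zeta^4\},\qquad I_+=\{i:k(x_i^2+\sigma_i^2)>1/\zeta\}.$$
Let $M$ be the set of remaining indices. Divide the plane into squares of side $\zeta^3$, and divide $M$ into nonempty *cells* according to the square that contains $\sqrt k\,(x_i,\sigma_i)$. There are at most $(2\zeta^{-7/2}+2)^2\le\zeta^{-8}$ cells. Choose a unit vector $u$ with $u^T\Sigma u\ge\|\Sigma\|_{\rm op}-\eta$.

- The *candidates* of $(x,\Sigma)$ are $u$, the vectors $\mathbf 1_c/\sqrt{|c|}$ for the cells $c$, and $x_{I_-}/\|x_{I_-}\|$ if $x_{I_-}\ne0$.
- The *tests* of $(x,\Sigma)$ are the matrices $-uu^T$ and $\operatorname{diag}(\mathbf 1_c)$ for the cells $c$.

In the next lemma, $x$ is a rescaled residual and $h$ is its unknown error.

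**Lemma III.4:** Let $h\in V$ be a unit vector with $d_k(x+h)\le\zeta$, and let $\Sigma\in\mathcal K$. Then $|M|\le6k/\zeta^4$, and at least one of the following holds:

(i) $|\langle a,h\rangle|\ge\eta$ for some candidate $a$;

(ii) $\langle B,hh^T-\Sigma\rangle\ge\eta$ for some test $B$.

*Proof:* Write $x+h=z+r$, where $z$ has support $T$ with $|T|\le k$, and $\|r\|\le\zeta$. Since $\|x-z\|\le2$, we have $\sum_{i\notin T}(x_i^2+\sigma_i^2)\le5$. Therefore
$$|I_+\setminus T|\le5\zeta k,\qquad |M|\le6k/\zeta^4. \tag{6}$$

Suppose that (i) and (ii) both fail. The candidate $u$ and the test $-uu^T$ give $\|\Sigma\|_{\rm op}\le2\eta+\eta^2\le\zeta^4$. The coordinates of $\sigma G$ have the same laws as those of $g\sim\mathcal N(0,\Sigma)$. So Lemma III.3 yields
$$\mathcal T_{tk}(\alpha h+\beta\sigma G)\ge\gamma-O(\zeta)\qquad(\alpha^2+\beta^2=1). \tag{7}$$
We will contradict (7).

First consider $I_-$. We have $\|x_{I_-\cap T}\|\le\zeta^2$, and hence $\|z_{I_-}\|\le3$. The failure of (i) gives
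$$\|x_{I_-}\|^2=\langle x_{I_-},z+r-h\rangle\le3\zeta^2+2\zeta\|x_{I_-}\|.$$
Thus $\|x_{I_-}\|\le3\zeta$. Since $h=r-x$ off $T$,
$$\|h_{I_-\setminus T}\|\le4\zeta. \tag{8}$$

Next consider $M$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\mathbf 1_c$, and put $h'=z_M-\Pi z$. Then
$$h'-h_M=(x_M-\Pi x)-(r_M-\Pi r)-\Pi h.$$
By (6), $\|x_M-\Pi x\|^2\le|M|\zeta^6/k\le6\zeta^2$. The failure of (i) gives $\|\Pi h\|^2\le\zeta^{-8}\eta^2$. Hence
$$\|h'-h_M\|\le4\zeta. \tag{9}$$

Define $\sigma'$ to equal $\sigma$ on $I_-$, zero on $I_+$, and the constant $|c|^{-1/2}\max(\|\sigma_c\|,\|h'_c\|)$ on each cell $c$. Replacing $\sigma$ by its root mean square on each cell changes it by at most $\sqrt6\,\zeta$ in norm. The failure of (ii) gives $\|h_c\|\le\|\sigma_c\|+\sqrt\eta$, so
$$(\|h'_c\|-\|\sigma_c\|)_+\le\|h'_c-h_c\|+\sqrt\eta.$$
Summing squares over the cells and using (9), we obtain
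$$\|\sigma'_M-\sigma_M\|\le\sqrt6\,\zeta+4\zeta+\sqrt{\zeta^{-8}\eta}\le8\zeta. \tag{10}$$

Let $S$ be obtained from $z_M$ by permuting the entries of each cell uniformly at random. Then $\|S\|_0=k_M:=|T\cap M|$ and $\operatorname{Var}S_i\le\sigma_i'^2$. The vector $S-\mathbb ES$ is the corresponding permutation of $h'$. Because $\sigma'$ is constant on cells, $\alpha(S-\mathbb ES)+\beta\sigma'G$ and
$$v'=\alpha h'+\beta\sigma'G$$
have the same $\Gamma_\lambda$ for every $\lambda$. By Lemma III.2 and (10), we can fix $(\alpha,\beta)$ on the unit circle so that
$$\mathcal T_{tk_M+\zeta k}(v')\le\gamma_*(t)\|\sigma'\|^2\le\gamma_*(t)+O(\zeta).$$

Put $v=\alpha h+\beta\sigma G$ and $E=I_+\cup(I_-\cap T)$. Let $v''$ equal $v'$ on $E$ and $v$ elsewhere. By (8)–(10), $\|v''-v'\|_{L^2}=O(\zeta)$. By (6), $|E|\le k-k_M+5\zeta k$, so $tk_M+\zeta k+|E|\le(t+6\zeta)k$. Parts (b), (c) and (a) of Lemma III.1, in that order, give
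$$\mathcal T_{tk}(v)\le\mathcal T_{(t+6\zeta)k}(v)+O(\zeta)\le\mathcal T_{tk_M+\zeta k}(v'')+O(\zeta)\le\gamma_*(t)+O(\zeta).$$
Together with (7), this implies $\mu\le O(\zeta)$, which is false when $c_0$ is small enough. ∎

We now show that case (ii) can be used only boundedly many times to improve $\Sigma$.

**Lemma III.5:** Given $x$, one can compute in $O_\mu(kN^3\log N)$ operations a list $\mathcal U(x)$ of $O_\mu(1)$ unit vectors with the following property. For every unit vector $h\in V$ with $d_k(x+h)\le\zeta$, some $a\in\mathcal U(x)$ satisfies $\langle a,h\rangle\ge\eta$.

*Proof:* On $\mathcal K$ define
$$F(\Sigma)=\sum_i\frac{\Sigma_{ii}}{1+k\Sigma_{ii}}-\|\Sigma\|_F^2\ \in[-1,1].$$
Direct calculation gives $F(\Sigma')=F(\Sigma)+\langle\nabla F(\Sigma),\Sigma'-\Sigma\rangle-\mathcal E(\Sigma',\Sigma)$, where
$$\mathcal E(\Sigma',\Sigma)=\|\Sigma'-\Sigma\|_F^2+\sum_i\frac{k(\Sigma'_{ii}-\Sigma_{ii})^2}{(1+k\Sigma_{ii})^2(1+k\Sigma'_{ii})}. \tag{11}$$
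For a symmetric matrix $A$, let $\Sigma_A\in\mathcal K$ be a matrix such that
$$\langle\nabla F(\Sigma_A)+A,\Sigma'-\Sigma_A\rangle\le\eta^3/2\qquad(\Sigma'\in\mathcal K). \tag{12}$$
Its computation is described at the end of the proof.

Build a tree of depth $\lceil4/\eta^3\rceil$ with root $A=0$. The children of $A$ are the matrices $A+2\eta^2B$, where $B$ ranges over the tests of $(x,\Sigma_A)$. Let $\mathcal U(x)$ consist of the candidates of $(x,\Sigma_A)$ at all nodes, with both signs.

*Correctness.* Fix $h$, and suppose that case (i) of Lemma III.4 fails at every node. Consider
$$\Psi(A)=\max_{\Sigma'\in\mathcal K}\{F(\Sigma')+\langle A,\Sigma'-hh^T\rangle\}.$$
We have $\Psi(0)\le1$. Since $hh^T\in\mathcal K$, we also have $\Psi(A)\ge-1$ for every $A$.

At a node $A$, write $\Sigma=\Sigma_A$ and take a test $B$ satisfying (ii). We claim that
$$\eta\langle B,\Sigma'-\Sigma\rangle^2\le\mathcal E(\Sigma',\Sigma)\qquad(\Sigma'\in\mathcal K). \tag{13}$$
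For $B=-uu^T$ this follows from the first term of (11). For $B=\operatorname{diag}(\mathbf 1_c)$ it follows from the second term and the Cauchy–Schwarz inequality, because
$$\sum_{i\in c}\frac{(1+k\Sigma_{ii})^2(1+k\Sigma'_{ii})}{k}\le(1+\zeta^{-1})^2(6\zeta^{-4}+1)\le\eta^{-1}.$$
Put $b=\langle B,\Sigma'-\Sigma\rangle$. By (12), (13) and (ii),
$$F(\Sigma')+\langle A+2\eta^2B,\Sigma'-hh^T\rangle\le\Psi(A)+\frac{\eta^3}2-\eta b^2+2\eta^2b-2\eta^3\le\Psi(A)-\frac{\eta^3}2.$$
Thus $\Psi(A+2\eta^2B)\le\Psi(A)-\eta^3/2$. Following such tests from the root to a leaf, and once more at the leaf, makes $\Psi$ smaller than $-1$. This is a contradiction.

*Cost.* Every node has $\|A\|_{\rm op}=O_\mu(1)$. To obtain (12), start from any $\Sigma\in\mathcal K$ and repeat the following step. Put $W=\nabla F(\Sigma)+A$, and find a unit vector $v\in V$ that maximizes $v^TWv$ to within $\eta^3/4$. If $\langle W,vv^T-\Sigma\rangle\le\eta^3/4$, then (12) holds. Otherwise replace $\Sigma$ by $(1-\omega)\Sigma+\omega vv^T$, where $\omega=\eta^3/(16(k+1))$. Since $\mathcal E(\Sigma',\Sigma)\le(k+1)\|\Sigma'-\Sigma\|_F^2$, this raises $F(\Sigma)+\langle A,\Sigma\rangle$ by at least $\omega\eta^3/8$. So $O_\mu(k)$ steps suffice.

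For a nonzero positive semidefinite matrix $Q$ of order at most $N$, some column of $Q^j$ has Rayleigh quotient at least
$$\operatorname{tr}Q^{2j+1}/\operatorname{tr}Q^{2j}\ge N^{-1/(2j)}\|Q\|_{\rm op}.$$
Apply this with $j=O_\mu(\log N)$ to $\Sigma$, and to a shift of $W$ written in an orthonormal basis of $V$. This produces each of $u$ and $v$ in $O_\mu(N^3\log N)$ operations. ∎

*Proof of Theorem II.1:* The algorithm maintains a residual $x\in y+V$, initially $y$. It stops if $d_k(x)=0$. Otherwise it sets $\rho=d_k(x)$ and performs the following round.

1. Let $\mathcal R=\{j\zeta\rho/8:1\le j\le\lceil16/(\zeta\sqrt\gamma)\rceil\}$. Build a tree of depth $\lceil64/(\gamma\eta^2)\rceil$ with root $x$. The children of a node $z$ are the vectors $z+(\eta\rho/4)Pa$, for $R\in\mathcal R$ and $a\in\mathcal U(z/R)$.
2. Let $\tilde x$ be a node that minimizes $d_k$, and let $T$ index its $k$ entries of largest magnitude.
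3. Replace $x$ by a minimizer of $\|z_{T^c}\|$ over $z\in y+V$.

A round never increases $d_k(x)$. After at most $1+\lceil k(2+\log_2(6\sqrt{k/\gamma}))\rceil$ rounds, the algorithm returns the solution of $X\hat w=y-x$. Lemma III.5 gives the stated cost.

Put $e=y-Xw$ and $\epsilon_0=d_k(e)$. Since $t\ge2$, (5) implies
$$\sqrt\gamma\,\|e-z\|\le d_{2k}(e-z)\le\epsilon_0+d_k(z)\qquad(z\in y+V). \tag{14}$$

*Progress in one round.* Suppose that $\rho>8\epsilon_0/\zeta$. By (14), the root is within $2\rho/\sqrt\gamma$ of $e$. Consider a node $z$ with $r=\|e-z\|\in[\rho/4,2\rho/\sqrt\gamma]$. Put $h=(e-z)/r$, and choose $R\in\mathcal R$ with $r\le R\le r+\zeta\rho/8$. Then
$$d_k(z/R+h)=d_k\big(e/R+(1-r/R)h\big)\le(\epsilon_0+R-r)/R\le\zeta.$$
By Lemma III.5, some child $z'$ of $z$ satisfies
$$\|e-z'\|^2\le r^2-\eta^2\rho r/2+(\eta\rho/4)^2\le r^2-(\eta\rho/4)^2.$$
The tree therefore contains a node within $\rho/4$ of $e$. Using (14) again, we conclude that
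$$d_k(\tilde x)\le\rho/2,\qquad\|e-\tilde x\|\le\rho/\sqrt\gamma. \tag{15}$$

*Number of rounds.* Let $\rho_j$ be the value of $d_k(x)$ after $j$ rounds, and let $T_0$ index the $k$ largest entries of $e$ in magnitude. Consider a round from $\rho_j$ to $\rho_{j+1}$ with $\rho_{j+1}>8\epsilon_0/\zeta$. Then $\rho_{j+1}\le\rho_j/2$ by (15). Step 3 gives
$$\rho_{j+1}\le\|e_{T^c}\|\le\epsilon_0+\|e_{T_0\setminus T}\|,$$
so some $i\in T_0\setminus T$ has $|e_i|\ge\rho_{j+1}/(2\sqrt k)$. There is then an index $l\in T\setminus T_0$. Since $|\tilde x_i|\le|\tilde x_l|$ and $|e_l|\le\epsilon_0$, (15) yields
$$\frac{\rho_{j+1}}{2\sqrt k}\le|e_i|\le\epsilon_0+2\|e-\tilde x\|\le\frac{3\rho_j}{\sqrt\gamma}.$$
If two such rounds $j<j'$ have the same $i$, then $2^{j'-j-1}\le6\sqrt{k/\gamma}$. There are only $k$ choices of $i$, so there are at most $k(2+\log_2(6\sqrt{k/\gamma}))$ such rounds. Hence the final residual satisfies $d_k(x)\le8\epsilon_0/\zeta$, and (14) gives
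$$\|X(\hat w-w)\|\le\frac9{\zeta\sqrt\gamma}\,d_k(s+n). \tag{16}$$

*The bound (4).* Let $k'=\lfloor(1+\mu/2)k\rfloor$. By Lemma III.1(b), (5) holds with $k'$ and $\gamma-\mu/2\ge\gamma/2$ in place of $k$ and $\gamma$. Run the algorithm with the parameters $(k',\gamma-\mu/2,\mu/2)$. Each entry of $s-s_{[k']}$ has magnitude at most $\|s-s_{[k]}\|_1/(k'-k+1)$, and $k'-k+1>\mu k/2$. Therefore
$$d_{k'}(s+n)\le\min\Big\{\|s-s_{[k]}\|,\ \sqrt{2/(\mu k)}\,\|s-s_{[k]}\|_1\Big\}+\epsilon.$$
Now (4) follows from (16) and $\|X(\hat w-w)\|\ge\tau\|\hat w-w\|$. ∎

## IV. Studies of the Threshold

### A. Explicit Bounds: Proof of Proposition II.1

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The next lemma reduces each inequality to a few evaluations of these functions.

**Lemma IV.1:** Suppose that $f(x)-x^2$ is concave on $[a,b]$, that $f(a),f(b)>0$, and that $b-a<\sqrt{f(a)}+\sqrt{f(b)}$. Then $f>0$ on $[a,b]$.

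*Proof:* For $0<p<1$, concavity and the Cauchy–Schwarz inequality give
$$\frac{f((1-p)a+pb)}{p(1-p)}\ge\frac{f(a)}p+\frac{f(b)}{1-p}-(b-a)^2\ge\big(\sqrt{f(a)}+\sqrt{f(b)}\big)^2-(b-a)^2.\qquad∎$$

*1) The Upper Bound:* Put $r=t-1\ge1$. For every profile we choose
$$(\alpha,\beta)=(\sqrt r,\,1/3)\big/\sqrt{r+1/9}.$$
Let $v=\alpha(S-\mathbb ES)+\beta\sigma G$ and $p_i=\Pr(S_i\ne0)$. Coordinate $i$ contributes $\mathbb E\min(v_i^2,\lambda)-tp_i\lambda$ to the objective in (2). This is nonpositive if $\sigma_i=0$.

Otherwise put $q=r(\mathbb ES_i)^2/\sigma_i^2$. The Cauchy–Schwarz inequality gives $p_i\ge q/(r+q)$. On the event $S_i=0$, the variable $v_i^2$ is distributed as
$$Y=\sigma_i^2(\sqrt q+G/3)^2/(r+1/9).$$
The contribution of coordinate $i$ is therefore at most
$$(1-p_i)\mathbb E\min(Y,\lambda)-rp_i\lambda\le\frac r{r+q}\big(\mathbb E\min(Y,\lambda)-q\lambda\big).$$
This is nonpositive for $q\ge1$. For $q<1$, put $z=\Phi^{-1}(1-q)$ and use $\mathbb E\min(Y,\lambda)\le\mathbb E[Y;G<z]+q\lambda$. Define
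$$J(q)=\mathbb E[(\sqrt q+G/3)^2;G<z]=q(1-q)-\tfrac23\sqrt q\,\phi(z)+\tfrac19\big(1-q-z\phi(z)\big),$$
which extends continuously to $[0,1]$. Summing over the coordinates and using $(r+q)(r+1/9)\ge r(r+q+1/9)$, we get
$$\gamma_*(t)\le\max_{0\le q\le1}\frac{J(q)}{r+q+1/9}.$$
It suffices to prove that
$$f(q):=\min\{1/7,\ (10+9q)/81\}-J(q)>0\qquad(0\le q\le1), \tag{17}$$
because then $(7t-5)J=7(r-1)J+9J<r+q+1/9$.

Write $I=\phi(z)$. As a function of $q$, it satisfies $I'=z$ and $I''=-1/I$. On $[1/2,1]$, concavity gives $\frac23I\ge0.53(1-q)$ and $\sqrt q\ge0.4+0.6q$. Also $1-q-zI=\mathbb E[G^2;G<z]\le1/2$. Hence
$$J\le(1-q)(0.682q-0.212)+1/18<0.137,$$
which proves (17) on this interval.

On $(0,1/2]$, differentiation gives
$$J''+2=\frac1{3\sqrt q}\Big(\frac I{2q}+\frac{2q}I-2z+\frac{2z\sqrt q}{3I}\Big)\ge\frac2{3\sqrt q}\Big(1-z\Big(1-\frac{\sqrt q}{3I}\Big)\Big).$$
The last expression is nonnegative for $0\le z\le1$. For $z\ge1$, the ratio $\sqrt q/I$ increases with $z$, by the Mills bound $I/q<z+1/z\le2z$. At $z=1,2,3$ this ratio exceeds $3/2$, $2$, $3$, respectively. So the expression is also nonnegative for $z$ in $[1,2]$, $[2,3]$ and $[3,\infty)$. Thus $f(q)-q^2$ is concave on $[0,1/2]$. Lemma IV.1, applied to consecutive columns of the following table, completes the proof of (17).

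| $z$ | $\infty$ | 1 | 0.7 | 0.5 | 0 |
|---|---|---|---|---|---|
| $q$ (rounded) | 0 | 0.1587 | 0.2420 | 0.3085 | 0.5 |
| $J(q)\le$ | 0.1112 | 0.1359 | 0.1410 | 0.1403 | 0.1176 |
| $f(q)\ge$ | 0.012 | 0.005 | 0.0018 | 0.0025 | 0.025 |

*2) The Lower Bound for All $t$:* For a scalar random variable $v$ and $0<m<1$,
$$\mathcal T_m(v)=\min\{\mathbb E[\omega v^2]:0\le\omega\le1,\ \mathbb E\omega=1-m\}, \tag{18}$$
where $\omega$ ranges over random variables. Indeed, $\omega v^2\ge\min(v^2,\lambda)-(1-\omega)\lambda$. Equality holds if $\lambda$ is a $(1-m)$-quantile of $v^2$ and $\omega$ is $1$ below it and $0$ above it.

The next two tables use the following elementary integral. For $b>0$, $z_1=(-\sqrt\lambda-a)/b$ and $z_2=(\sqrt\lambda-a)/b$,
$$\Gamma_\lambda(a+bG)=\lambda-b^2\big[z_2\phi(z_1)-z_1\phi(z_2)-(1+z_1z_2)(\Phi(z_2)-\Phi(z_1))\big]. \tag{19}$$

We claim that
$$f(c):=\mathcal T_{1/4}(1/2+cG)-(2+c^2)/16>0\qquad(c\ge0).$$
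By (18), $f(c)-c^2$ is concave. Taking $\sqrt\lambda=0.5+0.7c$ in (2) gives the values below, so Lemma IV.1 proves the claim on $[0,1]$.

| $c$ | 0 | 1/3 | 1/2 | 1 |
|---|---|---|---|---|
| $\mathcal T_{1/4}\ge$ | 0.1875 | 0.1410 | 0.1613 | 0.3477 |
| $f(c)\ge$ | 0.0625 | 0.009 | 0.020 | 0.160 |

For $c\ge1$, take $\lambda=c^2$. Shifting a centered Gaussian cannot decrease $\Gamma_\lambda$, so
$$\mathcal T_{1/4}(1/2+cG)\ge c^2(3/4-2\phi(1))>c^2/4.$$
This proves the claim.

Now let $S$ be a scalar Bernoulli variable with mean $p=1/(4t+1)$, and write $(\alpha,\beta)=(\sqrt t,c)/\sqrt{t+c^2}$. By symmetry and continuity, it suffices to consider $c\in[0,\infty)$. Keeping only the contribution of $\{S=0\}$ to $\Gamma_\lambda$ shows that the ratio in (3) is at least
$$\frac{1-p}{t+c^2}\,\mathcal T_{1/4}(1/2+cG)\ge\frac{4t}{4t+1}\cdot\frac{2+c^2}{16(t+c^2)}\ge\frac1{8t+2}.$$

*3) The Lower Bound for $t=2$:* Let $S$ be Bernoulli with mean $1/6$, and put $H=(6S-1)/\sqrt5$. By symmetry, it suffices to show that
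$$f(\varphi):=\mathcal T_{1/3}(H\cos\varphi+G\sin\varphi)-1/10>0\qquad(0\le\varphi\le\pi/2).$$
Each expectation in (18) has the form $a+a'\cos(2\varphi-\varphi_0)$ and takes values in $[0,1]$. Its second derivative is thus at most $2$, so $f(\varphi)-\varphi^2$ is concave. Take $\sqrt\lambda=\cos\varphi/\sqrt5+0.8\sin\varphi$, and apply (19) to the two values of $H$.

| $\sqrt5\tan\varphi$ | 0 | 1/2 | 3/4 | 1 | 2 | 5 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\varphi$ (rounded) | 0 | 0.220 | 0.324 | 0.421 | 0.730 | 1.150 | 1.571 |
| $f(\varphi)\ge$ | 0.033 | 0.004 | 0.004 | 0.011 | 0.054 | 0.080 | 0.070 |

Lemma IV.1 applies to each pair of consecutive columns. Since $f$ is continuous, $\gamma_*(2)>1/10$. ∎

### B. Computational Hardness: Proof of Theorem II.2

We keep the $\ell$ blocks of Section II-C, so $N=\ell LD$. "With high probability" refers to $D\to\infty$. In this subsection, $\Gamma_\lambda$ and $\mathcal T_m$ of an $N$-dimensional vector are evaluated at its realized value.

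**Lemma IV.2:** Fix a square-integrable random vector $A\in\mathbb R^\ell$, a unit vector $\sigma\in\mathbb R^\ell$, a finite set $\Lambda\subset[0,\infty]$, and $\delta>0$. Let $a\in\mathbb R^N$ and $Y\in\mathbb R^{N\times D'}$, $D'\le D$, have mutually independent entries. In block $j$, let those of $a$ be distributed as $A_j$ and those of $Y$ as $\mathcal N(0,\sigma_j^2)$. If $L$ is a sufficiently large constant, then with high probability
$$\Big|\frac{\Gamma_\lambda(\alpha a+Yw)}{LD}-\Gamma_\lambda(\alpha A+\|w\|\sigma G)\Big|\le\delta$$
for all $\lambda\in\Lambda$ and all $(\alpha,w)$ with $\alpha^2+\|w\|^2=1$.

*Proof:* For a small constant $\delta'$, take a $\delta'$-net of the sphere of size $e^{O_{\delta'}(D)}$ on which $(\alpha,\|w\|)$ lies in a fixed finite set. Condition on $a$. At a net point, $f=(\Gamma_\lambda(\alpha a+Yw)/(LD))^{1/2}$ is an $(LD)^{-1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it is within $\delta'+(LD)^{-1/2}$ of $\mathbb E[f^2\mid a]^{1/2}$, except with probability $2e^{-LD\delta'^2/2}$. For large $L$, this permits a union bound over the net and $\Lambda$.

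The quantity $\mathbb E[f^2\mid a]$ depends on the net point only through $(\alpha,\|w\|)$. By the law of large numbers, it converges in probability to $\Gamma_\lambda(\alpha A+\|w\|\sigma G)$. Finally, $\|[a\ Y]\|_{\rm op}=O_{\ell,A}(\sqrt{LD})$ with high probability, so Lemma III.1(a) extends the estimate to the whole sphere. ∎

*Proof of Theorem II.2:* Choose a profile $S\in\mathbb R^\ell$ whose value in (3) exceeds $\gamma$. Scale it so that $\|\sigma\|=1$. Deleting constant coordinates cannot decrease its value, so assume that every $\sigma_j>0$. Put $\xi=\mathbb ES$. By Lemma III.1(b), there is $K'>K$ with
$$\mathcal T_{tK'}(\alpha(S-\xi)+\beta\sigma G)>\gamma\qquad(\alpha^2+\beta^2=1). \tag{20}$$

Since $\Gamma_\lambda(v)/\lambda$ increases to $\mathbb E\|v\|_0$ as $\lambda\downarrow0$, we have $\mathcal T_m(v)>0$ exactly when $\mathbb E\|v\|_0>m$. Taking $\beta=0$ in (20) gives $2K'<\mathbb E\|S-\xi\|_0\le K+\|\xi\|_0$. Hence $K'<\|\xi\|_0\le\ell$. By compactness, there is $c_1>0$ with
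$$\mathcal T_{K'}(\alpha\xi+\beta\sigma G)>2c_1\qquad(\alpha^2+\beta^2=1). \tag{21}$$
Also by compactness, finitely many values of $\lambda$ in (2) suffice to establish (20) and (21) on the whole circle. Let $\Lambda$ consist of these values and $\infty$.

Suppose that an algorithm as in the theorem exists. Let $\mathcal L_j$ be the law of $(S_j-\xi_j)/\sigma_j$. Choose $\nu\in(0,1/2]$ with $4\nu^2(1+2C')^2<c_1$, and then choose $L$ large. Given $Z$, form $X$ by multiplying block $j$ by $\sigma_j$, and let $y$ equal $\xi_j$ on block $j$. Put
$$k=\lfloor K'LD\rfloor-1,\qquad\epsilon=2\nu\sqrt{LD}.$$

*Null law.* Apply Lemma IV.2 with $A=\xi$, $a=y$ and $Y=X$. By (21) and homogeneity, with high probability
$$d_k(y-Xw')^2\ge c_1LD\qquad\text{for every }w'\in\mathbb R^D. \tag{22}$$

*Planted law.* For $i$ in block $j$,
$$(Xu)_i=\sqrt{1-\nu^2}\,(s_i-\xi_j)+\nu\sigma_jg_i,$$
where the variables $s_i\sim S_j$ and $g_i\sim\mathcal N(0,1)$ are all independent. Thus $y=Xw+s+n$, with $w=-u/\sqrt{1-\nu^2}$ and $n_i=\nu\sigma_jg_i/\sqrt{1-\nu^2}$. With high probability, $\|s\|_0\le k$ and $\|n\|\le\epsilon$.

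Condition on $u$. Apply Lemma IV.2 with $a=Xu$, with $Y$ the matrix of $X$ in an orthonormal basis of $u^\perp$, and with $A=\sqrt{1-\nu^2}(S-\xi)+\nu\sigma G'$ for an independent Gaussian $G'$. For $(\alpha,\beta)$ on the unit circle, $\alpha A+\beta\sigma G$ has the law of $\alpha'(S-\xi)+\beta'\sigma G$ for another point $(\alpha',\beta')$ of the circle. So (20) gives a constant $\gamma_1>\gamma$ such that, with high probability, every unit vector $w'$ satisfies
$$\mathcal T_{tK'LD}(Xw')\ge(\gamma_1-\delta)LD,\qquad\big|\|Xw'\|^2-LD\big|\le\delta LD.$$
We have $\lceil tk\rceil\le tK'LD$. For small $\delta$, it follows that $X$ has full column rank, that $\sin^2\theta_{\lceil tk\rceil}\ge\gamma$, and that $\|X\|_{\rm op}\le2\tau$. A successful run of the algorithm therefore yields
$$d_k(y-X\hat w)\le\|n\|+\|X(\hat w-w)\|\le(1+2C')\epsilon<\sqrt{c_1LD}.$$

Run the algorithm $N$ times within its polynomial time bound, and answer "planted" if some output violates (22). Both error probabilities tend to zero, contrary to Hypothesis II.1. ∎

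## V. Discussion

The principal angle of [15] supports efficient recovery well beyond the range of $l_1$ regression. At order $2k$, an angle of $19.5^\circ$ suffices for every design. Under Hypothesis II.1, the constant $\gamma_*(t)$ is the exact boundary for stable polynomial-time estimation at every order $t\ge2$.

These results have three limitations. First, the constant in the running time is exponential in a power of $1/\mu$, so the estimator is not practical, and we have not optimized the constant in (4). Second, Theorem II.2 is conditional and concerns estimators that tolerate inlier noise. It does not cover the noiseless problem or the boundary case $\gamma=\gamma_*(t)$. Third, we have not evaluated (3) in closed form. Scalar Bernoulli profiles come close to our upper bound, and it remains open whether they attain the supremum.
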